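# What the Values of a Random Non-Adaptive Search Reveal about Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Brownian path on the unit interval is evaluated at independent sites drawn from a known density $g$. The values are kept and the sites are discarded. For real-analytic $g$, we show that the infinite sequence of values determines the whole path if and only if $g$ has no local symmetry under a translation or reflection. Thus a Beta$(\alpha,\beta)$ density determines the path exactly when $\alpha\ne\beta$. Under Beta$(2/3,2/3)$, the values determine the maximizer with probability $2/\pi$, and otherwise leave two equally likely mirror images. If $g$ is continuously differentiable with non-vanishing derivative, then $n$ values locate the maximizer with error of order $n^{-1/5}$ in probability. No positive, locally Lipschitz density permits a faster rate.

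**Key words:** Global optimization, Brownian motion, local time, unknown observation sites.

## 1. Introduction

A random non-adaptive algorithm evaluates a function at independent sites with a fixed density $g$ and reports the largest value found. Al-Mharmah and Calvin (1996) proved that for Brownian motion the asymptotically best density is Beta$(2/3,2/3)$. Such an algorithm has no need to remember its sites. Yet their Lemma 3.3 shows that the size of the error is governed by the value of $g$ at the maximizer, so the values retain some trace of where they were taken. We ask how much can be recovered from this trace. Can the maximizer, or even the path, be found from the values alone?

Given the path, the values are an independent sample from a single distribution on the line. We show that this distribution determines the joint distribution of a value and of the sampling density at its site, provided $g$ is locally bounded on $(0,1)$ (Theorem 3.1). For analytic $g$, symmetry is then the only obstacle to recovering the path (Theorem 3.2). The optimal density of Al-Mharmah and Calvin is symmetric, and we find exactly what it conceals (Theorem 3.3).

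We then turn to $n$ observations and to positive, locally Lipschitz densities. The value of $g$ at the maximizer can be estimated at rate $n^{-1/5}$ in probability. So can the maximizer itself when $g'$ is continuous and does not vanish (Theorem 4.1). Theorem 5.1 shows that the rate for the maximizer cannot be improved, even by a logarithmic factor.

For uniform $g$, the values reveal just the local time profile. Brownian motion conditioned on this profile is the "burglar" of Warren and Yor (1998); see also Aldous (1998), Lupu, Sabot and Tarrès (2021) and Dremaux (2026). In that theory the path remains random. Positive recovery results are known in higher dimensions. Pemantle, Peres, Pitman and Yor (2001) recover the range and endpoint from the spherical occupation measure in dimension at least three. Zhao and Zhao (2026) recover the planar occupation measure from the angular one. In signal processing, Kumar (2015) showed that values at unknown uniform sites do not identify a bandlimited field. Mallick and Kumar (2016) identify such a field by giving unequal probabilities to finitely many grid sites, an idea that reappears in the proof of Theorem 3.2. We know of no earlier recovery result, or rate, for a one-dimensional Brownian path sampled at unknown sites.

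Several of our tools have precedents. Lemma 3.1 is a weighted, quantitative form of the quadratic variation of local time in the space variable (Bouleau and Yor 1981; Perkins 1982). The exponent $1/4$ in Lemma 5.2 is the one that Gloter and Jacod (2001) found for estimating volatility under noise. The proof of that lemma uses a coupling with feedback, as in Kulik and Scheutzow (2020).

Section 2 fixes the notation and Section 3 treats infinitely many values. Sections 4 and 5 contain the upper and lower bounds for $n$ values, and Section 6 concludes.

## 2. Notation

Let $f$ be a standard Brownian motion on $[0,1]$, with maximum $f^*$ and almost surely unique maximizer $t^*$. The sites $t_1,t_2,\ldots$ have density $g$ and are independent of each other and of $f$. We observe only $X_i=f(t_i)$, and we write $M_n=\max_{i\le n}X_i$. Regularity assumptions on $g$ refer to the open interval $(0,1)$.

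For a function $a$ on $[0,1]$, define the weighted occupation measure
$$\mu_a(I)=\int_0^1a(t)1_{\{f(t)\in I\}}\,dt,\qquad \mu=\mu_g .$$
Given $f$, the $X_i$ are independent with law $\mu$. Hence conditioning $f$ on all the $X_i$ is the same as conditioning it on $\mu$. We say that a quantity is *determined* if it is almost surely a measurable function of $\mu$.

Fix a smooth function $F$, compactly supported in $(0,1)$, with $4\int F'^2=1$. For a mesh $\varepsilon>0$, put $\psi_j(x)=F''(x/\varepsilon-j)$, which is supported in the *cell* $[j\varepsilon,(j+1)\varepsilon]$. If an interval $I$, possibly unbounded, is a union of cells, write $j\in I$ when the $j$th cell lies in $I$. For measures $\rho,\rho'$ set
$$c_j(\rho)=\frac1\varepsilon\int\psi_j\,d\rho,\qquad Q_\varepsilon(\rho,\rho';I)=\sum_{j\in I}c_j(\rho)c_j(\rho').$$

The letter $C$ denotes a constant that may change from line to line. We write $Y_n=O_P(y_n)$ if $Y_n/y_n$ is bounded in probability. Local times are occupation densities with respect to Lebesgue measure, and $d_{TV}$ is the total variation distance between laws.

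## 3. Infinitely Many Values

The measure $\mu_a$ depends linearly on $a$, but its small-scale fluctuations reveal $\mu_{a^2}$. The first lemma makes this precise.

**LEMMA 3.1.** *Let $0<\varepsilon\le1$ and let the interval $I$ be a union of cells. For any starting point of $f$, the following hold.*

*(i) If $a\in L^2[0,1]$, then $EQ_\varepsilon(\mu_a,\mu_a;I)\le C\|a\|_2^2$.*

*(ii) If $|a|$ and the Lipschitz constant of $a$ are at most $\Lambda$, then*
$$E\,|Q_\varepsilon(\mu_a,\mu_a;I)-\mu_{a^2}(I)|\le C\Lambda^2\sqrt\varepsilon .$$

*Proof.* (i) Moving both derivatives of $F''$ onto the heat kernel gives, for $s<t$,
$$|E[\psi_j(f(t))\mid f(s)]|\le C\min\{1,(\varepsilon^2/(t-s))^{3/2}\}.$$
Also $\sum_j|\psi_j|\le C$. Therefore
$$EQ_\varepsilon(\mu_a,\mu_a;I)\le C\iint|a(s)a(t)|\,\varepsilon^{-2}\min\{1,(\varepsilon^2/|t-s|)^{3/2}\}\,ds\,dt .$$
The kernel is a function of $t-s$ whose integral does not depend on $\varepsilon$, so Young's inequality gives (i).

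(ii) We may take $\Lambda=1$. Itô's formula for $a(t)F(f(t)/\varepsilon-j)$ yields
$$c_j(\mu_a)=-2Y_j(1)+e_j,\qquad Y_j(t)=\int_0^ta(s)F'(f(s)/\varepsilon-j)\,df(s).$$
Since the supports are disjoint, $\sum_j|e_j|\le C\varepsilon$ and $E\sum_jY_j(1)^2\le C$. So $Q_\varepsilon$ differs from $4\sum_{j\in I}Y_j(1)^2$ by at most $C\varepsilon$ in $L^1$.

The martingales $Y_j^2-\langle Y_j\rangle=2\int Y_j\,dY_j$ are orthogonal. By the Burkholder–Davis–Gundy inequality,
$$E\Big(\sum_{j\in I}\big(Y_j(1)^2-\langle Y_j\rangle_1\big)\Big)^2\le C\sum_jE\langle Y_j\rangle_1^2\le C\iint P(|f(s)-f(t)|\le\varepsilon)\,ds\,dt\le C\varepsilon .$$

Finally,
$$4\sum_{j\in I}\langle Y_j\rangle_1-\mu_{a^2}(I)=\int_0^1a(t)^2\chi(f(t))\,dt,$$
where $\chi$ is bounded and has integral zero over every cell. Thus $\chi=H''$ for a function $H$ with $|H'|\le C\varepsilon$. Itô's formula for $a(t)^2\big(H(f(t))-H(f(0))\big)$ bounds the right side by $C\varepsilon$ in $L^1$. ⊣

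Let $\nu$ be the conditional law of the pair $(g(t_1),f(t_1))$ given $f$. Its second marginal is $\mu$.

**THEOREM 3.1.** *If $g$ is bounded on compact subsets of $(0,1)$, then $\nu$ is determined.*

*Proof.* Lipschitz functions are dense in $L^2$. So Lemma 3.1, the Cauchy–Schwarz inequality and polarization show that
$$Q_\varepsilon(\mu_a,\mu_b;I)\to\mu_{ab}(I)\quad\text{in }L^1$$
for all $a,b\in L^2$ and every compact dyadic interval $I$, as $\varepsilon\to0$ through powers of $2$.

Let $U=\mathbb R\setminus\{0,f(1)\}$. If $I\subset U$, the path avoids $I$ at times near $0$ and $1$. On events increasing to $\{I\subset U\}$, we may therefore replace $g$ by the bounded function $g1_{[\eta,1-\eta]}$. A diagonal argument now gives a deterministic sequence of meshes along which, almost surely,
$$Q_\varepsilon(\mu_{g^k},\mu;I)\to\mu_{g^{k+1}}(I)\quad\text{for all }k\ge1\text{ and all compact dyadic }I\subset U. \tag{1}$$

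The measures $\mu_{g^k}$ are absolutely continuous, and they are locally finite on $U$. Let $\lambda_1$ be the density of $\mu$, and let $I_i(x)$ be the closed dyadic interval of length $2^{-i}$ containing $x$. Define recursively
$$\lambda_{k+1}(x)=\lim_{i\to\infty}2^i\lim_{\varepsilon}Q_\varepsilon(\lambda_k(y)\,dy,\mu;I_i(x)),$$
with any undefined integral or limit set equal to zero. These functions are computed from $\mu$ alone. If $x\in U$, then $I_i(x)\subset U$ for large $i$. By (1), Lebesgue's differentiation theorem and induction, $\lambda_k$ is a density of $\mu_{g^k}$.

It follows that for $\mu$-almost every $x$, the ratio $\lambda_{k+1}(x)/\lambda_1(x)$ is the $k$th moment of $g(t_1)$ given $f$ and $f(t_1)=x$. For $x\in U$ the level set $f^{-1}(x)$ is a compact subset of $(0,1)$, on which $g$ is bounded. The moments therefore identify the conditional law, and with it $\nu$. ⊣

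A *local symmetry* of $g$ is a map $\sigma(t)=c\pm t$, other than the identity, such that $g\circ\sigma=g$ on some open interval $J$ with $J\cup\sigma(J)\subset(0,1)$.

**THEOREM 3.2.** *Let $g$ be real-analytic. Then $f$ is determined if and only if $g$ has no local symmetry. In particular, the Beta$(\alpha,\beta)$ density determines $f$ if and only if $\alpha\ne\beta$.*

*Proof.* Suppose there is no local symmetry. Then $g$ is not constant, and its critical points cut $(0,1)$ into countably many intervals on which it has analytic inverses $u_i$. Changing variables,
$$\nu(dv,dx)=v\,dv\sum_i|u_i'(v)|\,\delta_{f(u_i(v))}(dx),$$
where the sum runs over the branches defined at $v$.

If $|u_i'|=|u_k'|$ on a set of positive measure for some $i\neq k$, then analyticity gives $u_k=c\pm u_i$ on an interval. This would be a local symmetry. So for almost every $v$, the masses $|u_i'(v)|$ are distinct. By Fubini's theorem, almost surely the locations $f(u_i(v))$ are also distinct for almost every $v$. Hence $f(u_i(v))$ can be read from $\nu$ as the location of the atom with mass $|u_i'(v)|$. This gives $f$ almost everywhere, and by continuity everywhere.

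Conversely, let $\sigma$ be a local symmetry. Shrink $J$ so that $J$ and $\sigma(J)$ have disjoint closures in $(0,1)$. Given $f$ outside these two intervals, the restrictions of $f$ and $f\circ\sigma$ to $J$ are independent Brownian bridges, and so are their sum and difference. Interchange the two bridges between their first and last meetings, if they meet. This reflects the difference between its first and last zeros, so it preserves the law of $f$. It leaves $\mu$ unchanged and changes $f$ with positive probability. Hence $f$ is not determined.

For a Beta density, $g'/g=(\alpha-1)/t+(\beta-1)/(t-1)$. A local symmetry must preserve the poles of this rational function, together with their residues. If $\alpha\neq\beta$, the only candidates are $-t$ and $2-t$, and neither maps any point of $(0,1)$ into $(0,1)$. If $\alpha=\beta$, then $1-t$ is a symmetry. ⊣

The next theorem applies to the Beta$(2/3,2/3)$ and arcsine densities.

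**THEOREM 3.3.** *Suppose that $g(t)=g(1-t)$ and that $g$ is strictly monotone on $(0,1/2]$. Then $\mu$ carries exactly the same information as the unordered pairs $\{f(t),f(1-t)\}$, $0\le t\le1/2$. With probability $2/\pi$, the conditional law of $t^*$ given $\mu$ is a point mass. Otherwise it is uniform on two points symmetric about $1/2$.*

*Proof.* The number $g(t_1)$ identifies $\min(t_1,1-t_1)$. Given $f$, and given that this minimum is $t$, the value $f(t_1)$ is uniform on the corresponding pair. So the first assertion follows from Theorem 3.1.

For $0\le s\le1/2$, put
$$U(s)=f(\tfrac12-s)-f(\tfrac12),\qquad V(s)=f(\tfrac12+s)-f(\tfrac12).$$
These are independent Brownian motions, and $U(1/2)=-f(1/2)$. Knowing the pairs is therefore equivalent to knowing $U+V$, $|U-V|$, and the sign of $U-V$ at time $1/2$. Given this information, the completed excursions of $U-V$ have independent fair signs.

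The distance $s^*=|t^*-1/2|$ is determined, and $U(s^*)\ne V(s^*)$. The side of $1/2$ on which $t^*$ lies is known if $s^*$ belongs to the final, incomplete excursion. Otherwise it is decided by a fair sign. Let $q$ be the probability of the first case. Then $(1-q)/2$ is the probability that the motion with the larger maximum has the smaller terminal value.

Rescale time to $[0,1]$, and let $\phi$ be the standard normal density. The reflection principle and the substitution $z=2y-b$ give
$$\begin{aligned}P\big(\max U>\max V,\ U(1)<V(1)\big)&=\int_0^\infty\!\!\int_{-\infty}^y2\phi(2y-b)\,[\phi(b)-\phi(2y-b)]\,db\,dy\\&=\iint_{z>|b|}\phi(z)[\phi(b)-\phi(z)]\,db\,dz=\frac14-\frac1{2\pi}.\end{aligned}$$
Thus $(1-q)/2=1/2-1/\pi$, and $q=2/\pi$. ⊣

## 4. Locating the Maximizer from $n$ Values

In this section and the next, $g$ is positive and locally Lipschitz. Both bounds are proved on short intervals, and the following lemma accounts for the event that such an interval contains $t^*$.

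For $J=[s,s+\delta]$, let $\mathcal G_J$ be generated by $f(t)$ for $t\le s$ and by $f(t)-f(s+\delta)$ for $t\ge s+\delta$. The process
$$W_J(u)=\delta^{-1/2}\big(f(s+\delta u)-f(s)\big),\qquad0\le u\le1,$$
is a standard Brownian motion independent of $\mathcal G_J$.

**LEMMA 4.1.** *Let $J\subset[\eta,1-\eta]$. If an event $A$ satisfies $P(A\mid\mathcal G_J)\le q$ almost surely, then*
$$P(A,\ t^*\in J)\le C\eta^{-1}\delta\sqrt q .$$

*Proof.* The variables $\max_{[0,s]}f-f(s)$ and $\max_{[s+\delta,1]}f-f(s+\delta)$ are independent, with densities bounded by $\eta^{-1/2}$. Write the larger of them as $\sqrt\delta\,V$. Then $V$ is $\mathcal G_J$-measurable and $P(V\le v)\le\delta v^2/\eta$.

If $t^*\in J$, the range of $W_J$ is at least $V$. Given $\mathcal G_J$, this has probability at most $2e^{-V^2/8}$. By the conditional Cauchy–Schwarz inequality,
$$P(A,\ t^*\in J)\le\sqrt{2q}\,Ee^{-V^2/16}\le C\eta^{-1}\delta\sqrt q.\qquad\dashv$$

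The estimator is an empirical version of $\mu_{g^2}(I)/\mu(I)$ for a window $I$ at the top of the sample. Set
$$\varepsilon=n^{-1/2},\qquad h=\varepsilon\lceil n^{2/5}\rceil\sim n^{-1/10},\qquad I_k=[kh,\infty).$$
Let $\hat\mu$ be the empirical distribution of $X_1,\ldots,X_n$, and put
$$\hat Q(I)=\frac1{n(n-1)\varepsilon^2}\sum_{i\ne i'}\sum_{j\in I}\psi_j(X_i)\psi_j(X_{i'}),\qquad\gamma_n=\frac{\hat Q(I_{\hat k})}{\hat\mu(I_{\hat k})},\qquad\hat k=\lfloor M_n/h\rfloor-1 .$$
This construction does not use $g$.

**THEOREM 4.1.** *If $g$ is positive and locally Lipschitz, then*
$$\gamma_n-g(t^*)=O_P(n^{-1/5}).$$
*Consequently, if $g$ is continuously differentiable and $g'$ has no zero, then $t^*$ can be estimated from $X_1,\ldots,X_n$ with error $O_P(n^{-1/5})$. For the Beta$(2/3,2/3)$ density, the same is true of $|t^*-1/2|$.*

*Proof.* Given $t^*$, the two sides of $f^*-f(t^*+\cdot)$ are independent Brownian meanders (Denisov 1984). The law of a meander is absolutely continuous with respect to that of the three-dimensional Bessel process on the same time interval (Imhof 1984). That process is transient, has continuous local times and obeys Brownian scaling. Since absolute continuity preserves boundedness in probability, we obtain:

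- (a) $\sup\{|t-t^*|:f(t)\ge f^*-3h\}=O_P(h^2)$.
- (b) The reciprocal of the time spent by $f$ above $f^*-h$ is $O_P(h^{-2})$.
- (c) The supremum of the local time of $f$ over levels above $f^*-3h$ is $O_P(h)$.

By (a) and (b), $M_n\ge f^*-h$ with probability tending to one. In that case $\hat k$ equals $\lfloor f^*/h\rfloor-1$ or $\lfloor f^*/h\rfloor-2$. Let $I$ be either of the two corresponding half-lines. It is a function of $f$, and $[f^*-h,\infty)\subset I\subset[f^*-3h,\infty)$. With $m_I$ the largest $\mu$-mass of a cell in $I$, statements (a)–(c) give
$$\mu(I)=O_P(h^2),\quad \frac1{\mu(I)}=O_P(h^{-2}),\quad m_I=O_P(\varepsilon h),\quad\frac{\mu_{g^2}(I)}{\mu(I)}=g(t^*)+O_P(h^2). \tag{2}$$

We claim that
$$Q_\varepsilon(\mu,\mu;I)-\mu_{g^2}(I)=O_P(h^4). \tag{3}$$
Divide $[\eta,1-\eta]$ into equal intervals of length $\delta\in[A_1h^2,2A_1h^2]$. Take $\eta$ small and then $A_1$ large. By (a) and the boundedness of the arcsine density on $[\eta,1-\eta]$, one of these intervals contains all the times in (a), except on an event whose probability is as small as we please for large $n$.

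For such an interval $J=[s,s+\delta]$, let $e_J(k)$ be the left side of (3) with $I$ replaced by $I_k$ and $g$ by $g1_J$. Apply Lemma 3.1(ii) after Brownian scaling, with mesh $\varepsilon/\sqrt\delta$. Since $\varepsilon\sim h^5$,
$$E\big(|e_J(k)|\bigm|\mathcal G_J\big)\le C_\eta\,\delta\,(\varepsilon/\sqrt\delta)^{1/2}\le C_{\eta,A_1}h^4 .$$
Let $B_J$ be the event that either the range of $f$ on $J$ exceeds $A_2h$, or $|e_J(k)|>A_3h^4$ for some $k$ with $|kh-f(s)|\le(A_2+3)h$. Given $q>0$, choosing $A_2$ and then $A_3$ large makes $P(B_J\mid\mathcal G_J)\le q$ for every $J$. Lemma 4.1 gives $\sum_JP(B_J,\ t^*\in J)\le C\eta^{-1}\sqrt q$. Off these exceptional events, the left side of (3) is at most $A_3h^4$ in absolute value. This proves (3).

Given $f$, the variable $\hat Q(I)$ is a U-statistic with mean $Q=Q_\varepsilon(\mu,\mu;I)$, and $Q=O_P(h^2)$ by (2) and (3). The $\psi_j$ have disjoint supports, so Hoeffding's variance formula gives
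$$\operatorname{Var}(\hat Q(I)\mid f)\le\frac{C\,m_IQ}{n\varepsilon^2}+\frac{C\,m_I\,\mu(I)}{n^2\varepsilon^4}=O_P(\varepsilon h^3)=O_P(h^8).$$
Also $\operatorname{Var}(\hat\mu(I)\mid f)\le\mu(I)/n=O_P(h^{12})$. Together with (2) and (3), this yields
$$\hat Q(I)/\hat\mu(I)=g(t^*)+O_P(h^2),$$
which is the first assertion.

The other two follow by inverting $g$, on $(0,1)$ and on $(0,1/2)$ respectively. The inverse is Lipschitz near $g(t^*)$ almost surely. ⊣

## 5. Optimality of the Rate

An interval of length $\delta$ receives about $N=n\delta$ sites, and $g$ varies across it by a factor $1+O(\delta)$. We show that such a variation has no visible effect when $N\delta^4$ is small, that is, when $\delta$ is small compared with $n^{-1/5}$. The sampling might then as well be uniform, and the first lemma deals with that case.

**LEMMA 5.1.** *Let $W$ be a standard Brownian motion on $[0,1]$, with maximizer $\tau$ and occupation measure $\omega$. The conditional law of $\tau$ given $(W(1),\omega)$ almost surely has no atoms.*

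*Proof.* An atom can be selected measurably, so it suffices to prove that $P(\tau=H(W(1),\omega))=0$ for every measurable $H$. The events
$$A_y=\{W(1)<y<\max W\},\qquad y>0\text{ rational},$$
cover almost all paths. On $A_y$, the section of $W$ between its first and last visits to $y$ is a Brownian bridge, given these two times and the rest of the path.

Choose a time $\zeta$ according to the normalized local time at $y$, and interchange the parts of the bridge before and after $\zeta$. Given their total local time, the excursions of a bridge are exchangeable in the local time scale (Pitman 2006, Chapter 4). Hence this operation preserves the law of $W$ on $A_y$. It also preserves $W(1)$ and $\omega$. Given $W$, the new maximizer is a cyclic translate of $\tau$ by an amount with a continuous distribution. It therefore equals $H(W(1),\omega)$ with probability zero. ⊣

The next proof uses three standard facts.

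**(F1)** Run a Brownian motion to an independent exponential time of rate $\theta^2/2$, and cut it at its minimum. Condition on the minimum and the terminal value. Then the first piece and the time reversal of the second are independent Brownian motions with drift $-\theta$, each stopped on first reaching the minimum level (Williams 1974). The local times of such a motion, started at $b$ and stopped at $a<b$, satisfy
$$dL(x)=2\sqrt{L(x)}\,d\beta(x)+\big(2\cdot1_{\{x<b\}}-2\theta L(x)\big)\,dx,\qquad x\ge a,\quad L(a)=0,$$
with $\beta$ a Brownian motion. This is the Ray–Knight theorem with drift (Borodin and Salminen 2002, Chapter V).

**(F2)** If $\beta$ is a Brownian motion in some filtration and $u$ is progressively measurable, then the law of $\beta+\int u$ has relative entropy at most $\frac12E\int u^2$ with respect to Wiener measure (Lehec 2013, Proposition 1).

**(F3)** Poisson processes with intensities $\lambda$ and $\lambda'$ are at total variation distance at most $\big(\int(\sqrt\lambda-\sqrt{\lambda'})^2\big)^{1/2}$.

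Let $N\ge4$ be an integer and put
$$m=\lceil\sqrt N\rceil,\qquad\theta=\sqrt{2m},\qquad K=\theta^2 .$$
Let $B$ be a standard Brownian motion. Let $T_1<T_2<\cdots$ be an independent Poisson process of rate $m$, and set $T_0=0$ and $T=T_m$. Define the skeleton
$$S=\Big(B(T_j),\ \min_{[T_{j-1},T_j]}B\Big)_{1\le j\le m}.$$
For a probability density $p$ on $[0,1]$, let $O^p$ be the unordered set of values of $B$ at the points of a further Poisson process, with intensity $2Np(t/T)$ on $[0,T]$. We write $O^1$ when $p\equiv1$.

**LEMMA 5.2.** *If $p$ has Lipschitz constant at most $\kappa\le1/4$, then*
$$d_{TV}\big((S,O^p),(S,O^1)\big)\le C\kappa N^{1/4}.$$

*Proof.* We bound the distance by $C\kappa\theta$. Note that $|p-1|\le\kappa$, $N\le K^2/4$ and $K\ge2\theta$. Let $a_*=\min_{[0,T]}B$ and $b_*=\max_{0\le j\le m}B(T_j)$. Both are functions of $S$.

*Step 1: simplifying the intensity.* Replace $p(t/T)$ by $p(j/m)$ on $(T_{j-1},T_j]$. The ratios $T_j/T$, $j<m$, are uniform order statistics independent of $T$, so $E\max_j|T_j/T-j/m|^2\le C/m$. By (F3), the replacement costs at most $C\kappa\sqrt{N/m}\le C\kappa\theta$ in total variation.

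Next replace the weight $p(j/m)$ by $1$ at all times when $B>b_*$. An extra uniform time gives a larger value than all of $T_1,\ldots,T_{m-1}$ with probability at most $1/m$. Therefore
$$E\int_0^T1_{\{B(t)>b_*\}}\,dt\le1/m, \tag{4}$$
and this replacement also costs at most $C\kappa\theta$.

*Step 2: the local times.* Cutting at the times $T_j$ and at the intermediate minima gives $2m$ pieces. Let $a_i<b_i$ be the values at the ends of piece $i$, let $L_i$ be its local time, and let $w_i\in[1-\kappa,1+\kappa]$ be its weight $p(j/m)$. Given $S$, the $L_i$ are independent diffusions as in (F1). Put
$$Z=\sum_iL_i,\qquad Z^w=\sum_iw_iL_i,\qquad k=\sum_i1_{[a_i,b_i)},\qquad k^w=\sum_iw_i1_{[a_i,b_i)}.$$
Then $k\ge1$ on $[a_*,b_*)$. Also $Z>0$ on $(a_*,b_*]$, because $L_i>0$ on $(a_i,b_i]$.

We need two estimates. First, taking means in (F1) gives
$$E(Z(b_*)\mid S)=2\int_{a_*}^{b_*}e^{-2\theta(b_*-x)}k(x)\,dx=2\theta\,E\Big(\int_{b_*}^\infty Z\,dx\Bigm|S\Big).$$
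So by (4),
$$EZ(b_*)=2E\int_{a_*}^{b_*}e^{-2\theta(b_*-x)}k(x)\,dx\le4/\theta. \tag{5}$$

Second, with $\Psi=\min\{k,\ k^2/(KZ)\}$, we claim that
$$E\int_{a_*}^{b_*}(1+\Psi)\,dx\le C. \tag{6}$$
Fix $x$. Each ascending piece counted by $k(x)$ ends in a different excursion of $B$ above $x$, and that excursion contains one of the $T_j$. Excursions above $x$ containing a point of the rate $m$ process occur at rate $\theta/2$ in local time. Upward and downward crossings alternate. Hence
$$k(x)\le1+2\Pi_x(\theta Z(x)/2)$$
for a unit Poisson process $\Pi_x$. The variable $\Xi_x=\sup_{s\ge0}(1+\Pi_x(s))/(1+s)$ has moments of all orders, which do not depend on $x$ or $N$, and $k\le2\Xi_x(1+\theta Z)$. Treating the cases $\theta Z\le1$ and $\theta Z>1$ separately gives $\Psi\le16\,\Xi_x^2(1+Z)$.

Since $ET^2\le2$, we have $EZ(x)^4\le C$ and $P(a_*\le x\le b_*)\le C/(1+x^4)$. By Hölder's inequality, $E\big[(1+\Psi(x))1_{\{a_*<x<b_*\}}\big]\le C/(1+x^2)$. This proves (6).

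*Step 3: a coupling.* We work conditionally on $S$, on the interval $[a_*,b_*]$, in the filtration generated by the $L_i$ as $x$ increases. Put $R=\sqrt{Z^w}$ and $v=\sum_iw_i^2L_i/Z^w$, so that $|v-1|\le\kappa$. For a Brownian motion $\beta$,
$$dR=\sqrt v\,d\beta+(\alpha^w/R-\theta R)\,dx,\qquad\alpha^w=k^w-v/2 .$$
In the same way, $R^0=\sqrt Z$ solves
$$dR^0=d\beta^0+(\alpha/R^0-\theta R^0)\,dx,\qquad\alpha=k-1/2,\qquad R^0(a_*)=0. \tag{7}$$
Here $\alpha\ge k/2$, $\alpha^w>0$ and $|\alpha^w-\alpha|\le\frac32\kappa k$.

Equation (7) describes a radial Ornstein–Uhlenbeck process of piecewise constant dimension $2k\ge2$. Its drift decreases in the state variable. So each continuous driving path admits at most one solution that is positive after $a_*$, and such a solution exists for Wiener-almost every driving path. Denote this non-anticipating solution map by $\Gamma_\theta$.

By (F2), the law of $\beta+K\int R$ is absolutely continuous with respect to Wiener measure. We may therefore define
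$$\tilde R=\Gamma_{\theta+K}\Big(\beta+K\int R\Big),\qquad D=R-\tilde R .$$
Moving the term $-K\tilde R$ into the driving path shows that
$$\tilde R=\Gamma_\theta\Big(\beta+K\int D\Big). \tag{8}$$
Thus $\tilde R$ follows the unweighted equation (7), with an added drift that pulls it toward $R$.

We have
$$dD=(\sqrt v-1)\,d\beta+\big(\alpha^w/R-\alpha/\tilde R-(\theta+K)D\big)\,dx .$$
The quantity $G=D(\alpha^w/R-\alpha/\tilde R)$ satisfies two bounds. By the inequality of arithmetic and geometric means,
$$G=\alpha^w+\alpha-\alpha^w\frac{\tilde R}R-\alpha\frac R{\tilde R}\le(\sqrt{\alpha^w}-\sqrt\alpha)^2\le C\kappa^2k .$$
Since $D(1/R-1/\tilde R)\le0$ and $R^2\ge Z/2$, also
$$G\le\frac{|D|\,|\alpha^w-\alpha|}R\le\frac K2D^2+\frac{C\kappa^2k^2}{KZ}.$$
It follows that the drift of $D^2$ is at most $-KD^2+C\kappa^2(1+\Psi)$.

Apply Itô's formula to $D^2$ and to $e^{Kx}D^2$, starting just above $a_*$, and let the starting level decrease to $a_*$, where $D=0$. Remove the local martingales by stopping and Fatou's lemma, and average over $S$. Using (6) in the first case, and (5) with $1+\Psi\le2k$ in the second, we obtain
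$$E\int_{a_*}^{b_*}D^2\,dx\le\frac{C\kappa^2}K,\qquad ED(b_*)^2\le C\kappa^2E\int_{a_*}^{b_*}e^{-K(b_*-x)}k\,dx\le\frac{C\kappa^2}\theta. \tag{9}$$

*Step 4: comparing the observations.* Above $b_*$, the process $Z$ solves $dZ=2\sqrt Z\,d\beta'-2\theta Z\,dx$ for a Brownian motion $\beta'$. Let $\mathcal K(z)$ be the law of a Poisson process with the random intensity $2NZ$ on $(b_*,\infty)$, when $Z(b_*)=z$. By the branching property, $\mathcal K(z+z')$ is the superposition of $\mathcal K(z)$ and $\mathcal K(z')$. The latter process is empty with probability $e^{-cz'}$, where $c>0$ solves $c^2+\theta c=N$. Hence
$$d_{TV}(\mathcal K(z),\mathcal K(z+z'))\le\sqrt N\,z'. \tag{10}$$

Let $\Phi(r,z)$ be the law of the union of a Poisson process of intensity $2Nr^2$ on $[a_*,b_*]$ and an independent sample from $\mathcal K(z)$. Given $S$, the observations as modified in Step 1 have law $E[\Phi(R,Z(b_*))\mid S]$. The observations $O^1$ have law $E[\Phi(R^0,R^0(b_*)^2)\mid S]$. We compare both with $E[\Phi(\tilde R,\tilde R(b_*)^2)\mid S]$.

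By (5) and (9),
$$E|Z(b_*)-\tilde R(b_*)^2|\le\kappa EZ(b_*)+E\big[|D(b_*)|\,(2R(b_*)+|D(b_*)|)\big]\le C\kappa/\theta .$$
So (F3), (9) and (10) bound the first distance, averaged over $S$, by
$$\Big(2N\,E\int D^2\Big)^{1/2}+C\sqrt N\,\kappa/\theta\le C\kappa\theta .$$
The second distance is at most the distance between the conditional laws of $\tilde R$ and $R^0$. By (8), (F2) and Pinsker's inequality, its average is at most
$$\Big(K^2E\int D^2\Big)^{1/2}\le C\kappa\theta .$$
Adding the errors from Step 1 completes the proof. ⊣

We now return to a fixed time interval and a fixed number of sites.

**LEMMA 5.3.** *Let $W$ and $\tau$ be as in Lemma 5.1. Let $u_1,\ldots,u_N$ be independent of each other and of $W$, with a density $p_N$ whose Lipschitz constant is $o(N^{-1/4})$. If $r_N\to0$, then*
$$P(|\hat\tau_N-\tau|\le r_N)\to0$$
*for all estimators $\hat\tau_N$ based on $W(u_1),\ldots,W(u_N)$ and $W(1)$.*

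*Proof.* Suppose that the probability stays bounded away from zero along a subsequence. The site $u^*$ of the largest of $W(u_1),\ldots,W(u_N)$ converges to $\tau$ in probability. So for some $r_N'\to0$, the event $A=\{|\hat\tau_N-u^*|\le r'_N\}$ also has probability bounded away from zero. This event depends only on the sites and on $N+1$ conditionally independent Gaussian increments.

Write $P_c$ for the law of these data when $W$ is replaced by $cW$. The second moment of $dP_1/dP_c$ under $P_c$ is $(c^2/\sqrt{2c^2-1})^{N+1}$. For large $N$ this is bounded uniformly over $|c-1|\le2N^{-1/2}$. By the Cauchy–Schwarz inequality, $P_c(A)\ge P_1(A)^2/C$ for all such $c$.

In the setting of Lemma 5.2, take $W(u)=T^{-1/2}B(Tu)$. The set $O^{p_N}$ consists of the values $\sqrt T\,W(u_i)$, $i\le N'$, where $N'$ is Poisson with mean $2NT$ given $T$. The pair $(T,N')$ is independent of $W$ and of the sequence $(u_i)$. An observer of $O^{p_N}$ and $B(T)$ can list the values in random order and multiply all the data by $\sqrt{2N/N'}$. This produces data from $cW$, with $c=\sqrt{2NT/N'}$. For large $N$, the conditions $N'\ge N$ and $|c-1|\le2N^{-1/2}$ hold with probability at least $1/2$. Applying $\hat\tau_N$, the observer therefore locates $\tau$ to within $o(1)$ with probability bounded away from zero.

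Let $j^*$ maximize $B(T_j)$ over $0\le j\le m$. Then $j^*/m-\tau\to0$ in probability, and both $j^*$ and $B(T)$ are functions of $S$. By Lemma 5.2, the same procedure applied to $O^1$ and $B(T)$ locates $j^*/m$, and hence $\tau$, to within $o(1)$ with probability bounded away from zero.

However, $(O^1,B(T))$ can be generated from $(W(1),\omega)$ using randomness independent of $W$. So the probability of locating $\tau$ to within $r$ is at most
$$E\sup_tP\big(|\tau-t|\le r\bigm|W(1),\omega\big).$$
This does not depend on $N$, and by Lemma 5.1 it tends to zero with $r$. We have a contradiction. ⊣

The lemma holds for every sequence of densities and estimators. Its conclusion is therefore uniform over all estimators, and over all densities that satisfy a common bound $o(N^{-1/4})$ on the Lipschitz constant.

**THEOREM 5.1.** *Let $g$ be positive and locally Lipschitz, and let $r_n=o(n^{-1/5})$. Then*
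$$P(|\hat t_n-t^*|\le r_n)\to0$$
*for every sequence of estimators $\hat t_n$ based on $X_1,\ldots,X_n$. The same holds for estimators of $|t^*-1/2|$.*

*Proof.* Fix $\eta>0$. Divide $[\eta,1-\eta]$ into equal intervals of length $\delta=\delta_n$, chosen so that
$$r_n/\delta\to0,\qquad n\delta\to\infty,\qquad n\delta^5\to0 .$$
Let $J=[s,s+\delta]$ be one of them. Uniformly in $J$, with probability tending to one it contains at most $N=\lceil C_\eta n\delta\rceil$ sites. Rescaled to $[0,1]$, the sites in $J$ have a density with Lipschitz constant at most $C_\eta\delta$. This is $o(N^{-1/4})$, because $n\delta^5\to0$.

Condition on $\mathcal G_J$, on which sites fall in $J$, and on the positions of the others. The data $X_1,\ldots,X_n$ are then functions of $W_J(1)$ and of the values of $W_J$ at the rescaled sites in $J$. Let $\tau_J$ be the maximizer of $W_J$. Lemma 5.3 gives
$$P\big(|\hat t_n-(s+\delta\tau_J)|\le r_n\bigm|\mathcal G_J\big)\le q_n,$$
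where $q_n\to0$ is deterministic and does not depend on $J$. On $\{t^*\in J\}$ we have $t^*=s+\delta\tau_J$. Summing the bound of Lemma 4.1 over $J$ yields
$$P(|\hat t_n-t^*|\le r_n)\le P(t^*\notin[\eta,1-\eta])+C\eta^{-1}\sqrt{q_n}.$$
Let $n\to\infty$ and then $\eta\to0$.

For an estimator $\hat s_n$ of $|t^*-1/2|$, apply the result to the two estimators $1/2\pm\hat s_n$. ⊣

## 6. Conclusions

For analytic densities, discarding the sites loses no information about the path in the limit, unless the density has a local symmetry. The Beta$(2/3,2/3)$ density, which is best for approximating the maximum value, does have one. Even with infinitely many values, the best guess of the maximizer is then correct with probability only $1/2+1/\pi\approx0.82$. An arbitrarily small change in one of its two parameters makes the entire path recoverable.

For finite samples, the exact order of the error in locating the maximizer is $n^{-1/5}$ whenever $g'$ is continuous and has no zero. Our upper bound holds in probability; we have not proved a corresponding bound for the mean error. We have also given no rate for recovering the whole path. The reconstruction in Theorem 3.1 iterates a quadratic variation indefinitely, and it remains open whether any method achieves a polynomial rate for that problem.
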